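# A Short Convergence Proof for Causal Discovery without Acyclicity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal discovery method that does not enforce acyclicity needs some other reason to end in the right graph. For ENCO, that reason is a convergence theorem of Lippe, Cohen and Gavves. Its proof orients the edges through a case analysis and two recursions, over colliders and over separating nodes. We replace all of this by one ordering of the ancestor–descendant pairs. This gives a proof of a few lines under the original hypotheses, with convergence understood stage by stage, as in the original argument. We also treat simultaneous updates of all parameters. There, a potential function gives a short proof when the interventions preserve the support of the data, and a four-variable example shows that the support assumption cannot simply be dropped.

## 1 Introduction

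Interventions make it possible to identify a causal graph, but the number of candidate graphs makes it hard to search for one. Continuous optimization is a common remedy. Most such methods exclude cycles by a constraint (Zheng et al., 2018; Brouillard et al., 2020) or a penalty (Ke et al., 2019). ENCO (Lippe et al., 2022) uses neither. It learns the existence and the orientation of each edge separately, and its main theorem gives three conditions under which it converges to the true graph.

The difficult part of that theorem is orientation. Intervening on a descendant makes it independent of its ancestor, so the reversed edge should be useless. However, ENCO conditions on a random parent set, and a collider in this set can restore the dependence. Lippe et al. handle this with one theorem for edges and another for the remaining ancestor–descendant pairs. The first uses a recursion over colliders. The second adds a case distinction on conditional independence and a recursion over d-separating nodes.

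We show that the problem never arises if the pairs are taken in the right order: *ancestors from first to last and, for each ancestor, descendants from last to first*. When a pair is reached, every harmful conditioning set has already been excluded, and every helpful one is still available.

This note has three results. Firstly, we use this order to prove the theorem without d-separation or a case analysis. As in the original proof, a parameter that has been shown to converge is replaced by its limit. Secondly, we prove convergence when all parameters move together, for support-preserving interventions. One of the three conditions is then unnecessary. Thirdly, we show that this stronger form of convergence is false for arbitrary interventions. The first result needs only Appendices A.1 and A.2.

## 2 Background and Related Work

### 2.1 Causal graphical models

Let $G$ be a directed acyclic graph on the nodes $1,\dots,N$. For the analysis, we number the nodes in a topological order. We write $i\prec j$ if $i$ is a proper ancestor of $j$, $\mathrm{pa}(j)$ for the parents of $j$, and $\mathrm{nd}(j)$ for the nodes other than $j$ and its descendants.

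The observational law $P$ has density $\prod_j m_j(x_j\mid x_{\mathrm{pa}(j)})$ with respect to a product measure. The intervention on $k$ replaces the mechanism $m_k$ by a density $\tilde m_k(x_k)$. This gives a law $P_k$ with expectation $\mathbb E_k$. Integrating out the descendants of $j$ shows two facts:

* **(M1)** Under $P$, the density of $X_j$ given $X_{\mathrm{nd}(j)}$ is $m_j$.
* **(M2)** Under $P_j$, the vector $X_{\mathrm{nd}(j)}$ has its observational law and is independent of $X_j$.

### 2.2 Convergence arguments

**Analyses of ENCO.** The theorem studied here is Theorem 3.1 of Lippe et al. (2022), proved through their Theorems B.1–B.4. Olko et al. (2023) restate these four theorems and build on them for actively chosen interventions. Schwabe et al. (2025) examine ENCO on two variables. We know of no independent proof of the general theorem.

We keep the three-step outline of Lippe et al. The two observations in Lemma A.1 and the short Steps 2 and 3 of Appendix A.2 are also essentially theirs, and we prove them in full. The simplification lies in Step 1.

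**Related techniques.** Fixing parameters one after another resembles the iterated elimination of dominated strategies in evolutionary games (Samuelson and Zhang, 1992). The dichotomy in Lemma A.3 is familiar from the study of weakly dominated strategies (Weibull, 1995), and its second case is Barbalat's lemma. Our potential is modelled on the balancedness invariants of gradient flow for product parameterizations (Arora et al., 2018; Du et al., 2018). The divergence in Equation 4 is a conditional variant of lautum information (Palomar and Verdú, 2008).

## 3 Convergence of ENCO

### 3.1 Scope and assumptions

We work in the population setting of the original theorem. All variables are observed. Each variable $k$ has one perfect intervention, selected with probability $w_k>0$. The sparsity weight $\lambda$ is positive. Faithfulness is not assumed, and the intervention densities are arbitrary.

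The networks return the exact observational conditional density $p_j(\cdot\mid x_S)$ of $X_j$ given $X_S$. In line with (M1), this includes

$$p_j(\cdot\mid x_S)=m_j(\cdot\mid x_{\mathrm{pa}(j)})\qquad\text{whenever }\mathrm{pa}(j)\subseteq S\subseteq \mathrm{nd}(j).\tag{1}$$

The original proof uses this identity in its Theorem B.4. Apart from (1), the networks may return any density on inputs outside the observational support.

### 3.2 Overview

ENCO has existence parameters $\gamma_{ij}$ and orientation parameters $\theta_{ij}=-\theta_{ji}$. It samples the edges $i\to j$ independently, with probabilities

$$q_{ij}=\sigma(\gamma_{ij})\,\sigma(\theta_{ij}),\qquad \sigma(x)=1/(1+e^{-x}).$$

It predicts an edge when both factors exceed $1/2$. Hence the prediction is $G$ once $q$ is close to the adjacency matrix of $G$.

For a set $S$ that contains neither $i$ nor $j$, define the log-likelihood gain and two *scores*:

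$$\rho_{ij}^S=\log\frac{p_j(X_j\mid X_S,X_i)}{p_j(X_j\mid X_S)},\qquad h_{ij}(S)=w_i\,\mathbb E_i\,\rho^S_{ij},\qquad g_{ij}(S)=\sum_{k\ne j}\frac{w_k}{1-w_j}\,\mathbb E_k\,\rho^S_{ij}.$$

Let $\bar h_{ij}$ and $\bar g_{ij}$ be their averages over the *set sampled for $j$*. This set contains each $k\notin\{i,j\}$ independently with probability $q_{kj}$. The expected update directions of ENCO are

$$\dot\gamma_{ij}=\sigma'(\gamma_{ij})\,\sigma(\theta_{ij})\,\big(\bar g_{ij}-\lambda\big),\tag{2}$$

$$\dot\theta_{ij}=\sigma'(\theta_{ij})\,\big(\sigma(\gamma_{ij})\,\bar h_{ij}-\sigma(\gamma_{ji})\,\bar h_{ji}\big).\tag{3}$$

These are the negatives of Equations 3 and 4 of Lippe et al. As in their algorithm and their theorem, the intervention on $j$ is not used for $\gamma_{ij}$. Fixed positive learning rates would change only constants in our proofs.

### 3.3 Convergence guarantees

Lippe et al. do not define convergence formally. Their proof determines the sign of an expected gradient regardless of the remaining parameters, concludes that the parameter converges, and uses its limit from then on. The following definition records this notion.

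**Definition.** ENCO *converges stagewise* to $G$ if there is a list of parameters, each with a limit $+\infty$ or $-\infty$, such that:

* once the earlier parameters are set to their limits, the update of the next one points strictly towards its limit, for all finite values of the parameters not yet set;
* once the whole list is set, $q$ is the adjacency matrix of $G$.

A parameter that follows such an update, with the others held fixed, moves monotonically and cannot settle at a finite value.

**Theorem 3.1** (Lippe et al., 2022). *ENCO converges stagewise to $G$ under the following conditions.*

1. *If $i\prec j$, then $h_{ij}(S)\ge 0$ for every $S$.*
2. *If $i\prec j$, then $h_{ij}(S)>0$ for some $S$.*
3. *If $i\to j$ is an edge of $G$, then $g_{ij}(S)>\lambda$ for every $S\subseteq\mathrm{nd}(j)\setminus\{i\}$.*

These are the original conditions, and $\mathrm{nd}(j)\setminus\{i\}$ is the set called $\mathrm{gpa}_i(X_j)$ there. The original Condition 2 also asks that $S$ be sampled with positive probability. We do not need to assume this, because our order guarantees it.

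The proof in Appendix A.2 uses only signs. It remains valid when some scores are infinite, as can happen for deterministic categorical variables.

### 3.4 Handling simultaneous updates

During training no parameter ever reaches its limit. A stronger reading of the theorem therefore concerns the solution of the differential equations (2)–(3). When the scores are finite, the right-hand sides are smooth and bounded, so this solution exists for all $t\ge0$.

We say that the interventions *preserve the support* if every $P_k$ has the same null sets as $P$. This holds, for example, if all mechanisms and intervention densities are positive.

**Theorem 3.2.** *Suppose that the scores are finite, the interventions preserve the support, and Conditions 1 and 3 hold. Then, from every finite initialization of (2)–(3), $q(t)$ converges to the adjacency matrix of $G$.*

The idea is that a reversed edge loses in either case. If it carries information, the intervention on its source turns it around. If it carries none, the sparsity term removes it. Appendix A.3 combines the two effects in one potential.

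**Proposition 3.3.** *There is a model on four categorical variables, with positive observational probabilities and stochastic interventions, that satisfies Conditions 1–3 and has the following property. Started from $\gamma=\theta=0$, the solution of (2)–(3) never predicts $G$.*

Thus the original hypotheses give stagewise convergence, but not convergence under simultaneous updates. The example is in Appendix B.

## 4 Conclusion

Once the pairs are suitably ordered, the convergence theorem for ENCO follows from the Markov factorization and the nonnegativity of relative entropy. For support-preserving interventions, the same two facts and one potential give convergence under simultaneous updates.

**Limitations.** Like the original theorem, our results assume exact conditionals and interventions on every variable. Theorem 3.2 does not cover deterministic mechanisms that an intervention breaks. Appendix A.4 extends it to unbiased stochastic gradients with decreasing step sizes, but we do not analyse Adam or finite datasets.

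## A Proofs of convergence

Both theorems are proved in three steps.

* **Step 1** removes the edges from descendants to ancestors.
* **Step 2** establishes the true edges.
* **Step 3** removes all remaining edges.

### A.1 Signs of the scores

**Lemma A.1.** *Let $i\in\mathrm{nd}(j)$ and $S\subseteq\mathrm{nd}(j)\setminus\{i\}$. Then (a) $h_{ji}(S)\le0$, and (b) $g_{ij}(S)=0$ if $\mathrm{pa}(j)\subseteq S$.*

*Proof.* By (M2), the density of $X_i$ given $(X_S,X_j)$ under $P_j$ is $p_i(\cdot\mid X_S)$. Hence

$$h_{ji}(S)=-w_j\,\mathbb E_j\,\mathrm{KL}\big(p_i(\cdot\mid X_S)\,\big\|\,p_i(\cdot\mid X_S,X_j)\big)\le0.\tag{4}$$

In case (b), both densities in $\rho_{ij}^S$ equal $m_j$ by (1). ∎

### A.2 Stagewise convergence

*Proof of Theorem 3.1.*

**Step 1.** Go through the pairs $i\prec j$ by increasing $i$ and, for fixed $i$, by decreasing $j$. We send each $\theta_{ij}$ to $+\infty$, which makes $q_{ji}=0$. When the pair $(i,j)$ is reached, two things hold.

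* Only edges into nodes numbered at most $i$ have been removed, and $j>i$. All $\gamma$ are finite, so $0<q_{kj}<1$ for every $k\neq j$. Every set is therefore sampled for $j$ with positive probability, and Conditions 1 and 2 give $\bar h_{ij}>0$.
* Each descendant $k$ of $j$ satisfies $i\prec k$ and $k>j$, so already $q_{ki}=0$. The set sampled for $i$ therefore lies in $\mathrm{nd}(j)$, and Lemma A.1(a) gives $\bar h_{ji}\le0$.

By (3), $\dot\theta_{ij}>0$.

**Step 2.** For every $j$, the set sampled for $j$ now lies in $\mathrm{nd}(j)$. For a true edge $i\to j$ we have $\sigma(\theta_{ij})=1$, and Condition 3 gives $\bar g_{ij}>\lambda$. So $\dot\gamma_{ij}>0$. Send these parameters to $+\infty$ in any order.

**Step 3.** The remaining pairs have $i\in\mathrm{nd}(j)\setminus\mathrm{pa}(j)$, and for them $\sigma(\theta_{ij})>0$. The set sampled for $j$ now also contains $\mathrm{pa}(j)$, so $\bar g_{ij}=0$ by Lemma A.1(b). Since $\lambda>0$, we get $\dot\gamma_{ij}<0$. Sending these parameters to $-\infty$ leaves exactly the edges of $G$. ∎

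### A.3 Convergence under simultaneous updates

Assume the hypotheses of Theorem 3.2. Below, $c$ and $C$ are positive constants that may change from line to line, and "eventually" means for all large $t$. There are finitely many scores and all are finite. So sets whose sampling probability tends to zero contribute $o(1)$ to the averages.

**Lemma A.2.** *In the setting of Lemma A.1, if $h_{ji}(S)=0$, then $g_{ji}(S)=g_{ij}(S)=0$.*

*Proof.* Equality in (4) gives $\rho^S_{ji}=0$ almost surely under $P_j$, hence under $P$. By Bayes' rule, $\rho_{ij}^S=\rho_{ji}^S$ almost surely under $P$. So both vanish almost surely under every $P_k$. ∎

**Lemma A.3.** *Let $q$ be one of the edge probabilities. If a function $V\ge\log q$ eventually satisfies $\dot V\le-cq$, then $q\to0$.*

*Proof.* If $\int_0^\infty q\,dt=\infty$, then $q\le e^V\to0$. Otherwise $|\frac{d}{dt}q^2|\le Cq$ is integrable, so $q$ has a limit. This limit is zero because $q$ is integrable. ∎

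We build $V$ from $\Phi(x)=x+e^x$, which satisfies

$$\Phi'(x)\,\sigma'(x)=\sigma(x),\qquad \Phi(x)\ge x\ge\log\sigma(x).\tag{5}$$

*Proof of Theorem 3.2.*

**Step 1: $q_{ji}\to0$ whenever $i\prec j$.** Fix $i$ and use downward induction on $j$. By Lemmas A.1(a) and A.2, each $S\subseteq\mathrm{nd}(j)\setminus\{i\}$ has either $h_{ji}(S)<0$ or $h_{ji}(S)=g_{ji}(S)=0$. So there is an $M>0$ with $g_{ji}(S)+Mh_{ji}(S)\le0$ for all these sets.

Every other set contains a descendant $k$ of $j$, and $q_{ki}\to0$ by induction. Thus $\bar g_{ji}+M\bar h_{ji}\le o(1)$. Condition 1 gives $\bar h_{ij}\ge0$, so (2), (3) and (5) yield, eventually,

$$\frac{d}{dt}\Big[\Phi(\gamma_{ji})+M\,\Phi(\theta_{ji})\Big]\le q_{ji}\big(\bar g_{ji}+M\bar h_{ji}-\lambda\big)\le-\frac\lambda2\,q_{ji}.$$

Apply Lemma A.3 to the bracket divided by $1+M$.

**Step 2: $q_{ij}\to1$ for every true edge $i\to j$.** Each $S\subseteq\mathrm{nd}(j)\setminus\{i\}$ has $g_{ij}(S)>\lambda$ by Condition 3, and hence $h_{ji}(S)<0$ by Lemmas A.1(a) and A.2. By Step 1, the sets sampled for $i$ and for $j$ are of this form with probability tending to one. So eventually $\bar g_{ij}-\lambda\ge c$ and $\bar h_{ji}\le-c$. With Condition 1, this gives

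$$\dot\gamma_{ij}\ge c\,\sigma(\theta_{ij})\,\sigma'(\gamma_{ij}),\qquad \dot\theta_{ij}\ge c\,\sigma(\theta_{ij})\,q_{ji}.\tag{6}$$

In particular, $\theta_{ij}$ eventually increases, so $\sigma(\theta_{ij})$ is bounded away from zero. The first inequality then forces $\gamma_{ij}\to\infty$.

Suppose that $\theta_{ij}$ stays bounded. The second inequality then makes $q_{ji}$ integrable. Since $|\dot\gamma_{ji}|\le Cq_{ji}$ by (2), $\gamma_{ji}$ stays bounded too. This contradicts $q_{ji}\to0$. Hence $\theta_{ij}\to\infty$.

**Step 3: $q_{ij}\to0$ for $i\in\mathrm{nd}(j)\setminus\mathrm{pa}(j)$.** Steps 1 and 2 and Lemma A.1(b) give $\bar g_{ij}\to0$. Since $\frac d{dt}\Phi(\gamma_{ij})=q_{ij}(\bar g_{ij}-\lambda)$, Lemma A.3 applies with $V=\Phi(\gamma_{ij})$. ∎

### A.4 Sampled gradients

**Corollary A.4.** *Under the hypotheses of Theorem 3.2, update each parameter $x$ by*

$$x_{n+1}=x_n+\eta_n\big(f_n+\sigma'(x_n)\,\xi_n\big).$$

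*Here $f_n$ is the right-hand side of (2) or (3), and the noise $\xi_n$ is uniformly bounded with mean zero given the past. Let the step sizes be positive and deterministic, with $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$. Then $q$ converges almost surely to the adjacency matrix of $G$.*

*Proof.* Let $\psi$ be the identity or $\Phi$. Since $|f_n|\le C\sigma'(x_n)$ and $e^x\sigma'(x)\le1$, Taylor's formula gives

$$\psi(x_{n+1})-\psi(x_n)=\eta_n\psi'(x_n)f_n+\eta_n\psi'(x_n)\sigma'(x_n)\xi_n+O(\eta_n^2).$$

The middle terms sum to an $L^2$-bounded martingale. Almost surely, the differential inequalities of Appendix A.3 therefore hold in summed form, up to convergent series.

Lemma A.3 persists with $\sum\eta_nq_n$ in place of the integral, because $|q_{n+1}^2-q_n^2|\le C(\eta_nq_n+\eta_n^2)$. This covers Steps 1 and 3.

In Step 2, the summed form of (6) shows that $\gamma_{ij}$ and $\theta_{ij}$ have limits in $(-\infty,\infty]$. A finite limit of $\gamma_{ij}$ would keep its drift above a positive constant, which is impossible as $\sum\eta_n=\infty$. A finite limit of $\theta_{ij}$ would give $\sum\eta_nq_{ji,n}<\infty$, and hence a finite limit of $\gamma_{ji}$. This contradicts Step 1. ∎

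## B Interventions with limited guarantees

We prove Proposition 3.3. In the example, one intervention reveals nothing. A reversed edge then keeps a positive probability, and this suppresses a true edge.

**The model.** Let $G$ be the chain $1\to2\to3\to4$, and let $X_1$ be a uniform sign. Put $X_2=X_1Z_2$ and $X_3=X_2Z_3$, where $Z_2,Z_3,Z_4$ are independent signs with means $\varepsilon,\frac12,\frac12$ and $0<\varepsilon<1$. With probability $\frac12$, independently of everything else, $X_4=X_3Z_4$. Otherwise $X_4$ is one of two blank symbols, chosen uniformly.

The interventions on nodes 1, 2 and 3 draw a uniform sign. The intervention on node 4 draws a uniform blank. Thus $P=P_1$, $P_2$ and $P_3$ have full support, and all scores are finite.

For $i<j$, call $S$ *separating* if it contains a node between $i$ and $j$. We use three facts.

* **(F1)** If $S$ is separating, then $\rho^S_{ij}=\rho^S_{ji}=0$. Otherwise $X_i$ and $X_j$ are dependent given $X_S$. Indeed, their conditional law has the form $u(x_i)\,p_j(x_j\mid x_i)\,v(x_j)$, with $u,v>0$ and a middle factor of rank two.
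* **(F2)** Given $X_i$, the later variables are independent of the earlier ones and have the same law under $P$ and $P_i$. Hence
$$h_{ij}(S)=w_i\,\mathbb E_i\,\mathrm{KL}\big(p_j(\cdot\mid X_S,X_i)\,\big\|\,p_j(\cdot\mid X_S)\big)\ge0,$$
with strict inequality unless $S$ is separating. So Conditions 1 and 2 hold. For the latter one can take $S=\emptyset$, which has positive sampling probability at every time.
* **(F3)** All $h_{4i}(S)$ vanish. Each blank has probability $\frac14$ given any other variables, so $\rho^S_{4i}=\rho^S_{i4}=0$ on blanks.

**Choice of constants.** As $\varepsilon\to0$, the mutual information $I(X_1;X_2)$ tends to zero. For $2\le i<j$ and non-separating $S$, the quantities $I(X_i;X_j\mid X_S)$ have positive limits, since (F1) still holds for these pairs at $\varepsilon=0$. Fix $\varepsilon$ so that all of them exceed $2I(X_1;X_2)$. For nonempty $S\subseteq\{3,4\}$, the chain rule gives

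$$I(X_1;X_2\mid X_S)=I(X_1;X_2)-I(X_1;X_S)<I(X_1;X_2).$$

Lippe et al. allow non-uniform intervention weights, and we take $w\propto(1,\delta,\delta^2,\delta^2)$. As $\delta\to0$, we have $w_3/w_2\to0$, and $g_{ij}(S)\to I(X_i;X_j\mid X_S)$ for all $j\neq1$ and $i\ne j$. So we can fix $\delta$ and $\kappa>0$ such that $\lambda_0:=g_{12}(\emptyset)>0$ and:

* **(i)** $g_{23}(S),\,g_{34}(S)\ge2\lambda_0$ for all $S$, and $g_{42}(S)\ge2\lambda_0$ if $3\notin S$;
* **(ii)** $g_{12}(S)\le\lambda_0-\kappa$ for $S\ne\emptyset$;
* **(iii)** $\min_S h_{23}(S)\ge2\max_S|h_{32}(S)|$.

Condition 3 then holds for every $\lambda\in[\lambda_0/2,\lambda_0)$. All constants below are independent of $t$ and of $\lambda$ in this interval.

**The reversed edge $4\to2$ survives.** Start from $\gamma=\theta=0$. By (F2) and (F3), $\theta_{24},\theta_{34}\ge0$ at all times. By (i), $\gamma_{23},\gamma_{34}\ge0$. Then (iii) gives $\theta_{23}\ge0$, so $q_{32}\le\frac12$. By (i) and (F1), it follows that $\bar g_{42}\ge\lambda_0$, and hence $\gamma_{42}\ge0$.

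It remains to bound $\theta_{24}$ from above. Both $x=\gamma_{34}$ and $x=\theta_{34}$ satisfy $\dot x\ge c\,\sigma'(x)$ and $x\ge0$. So

$$\frac d{dt}e^x\ge c\,\sigma(x)^2\ge \frac c4,$$

and therefore $1-q_{34}\le C/(1+t)$. By (F1), $|\bar g_{24}|$ and $|\bar h_{24}|$ are also at most $C/(1+t)$.

After a time $t_0$ independent of $\lambda$, we thus have $\dot\gamma_{24}\le-c\,\sigma'(\gamma_{24})$. On $[0,t_0]$ we have $|\gamma_{24}|\le C$. The same calculation with $x=-\gamma_{24}\ge-C$ gives $\sigma(\gamma_{24})\le C/(1+t)$. By (3) and (F3),

$$\dot\theta_{24}\le \frac{C}{(1+t)^2}.$$

So $\theta_{24}\le C$, and there is a $\beta>0$, independent of $\lambda$, with $q_{42}\ge\beta$ at all times.

**The true edge $1\to2$ is lost.** By (ii), $\bar g_{12}\le\lambda_0-\kappa\beta$ at all times. Choose $\lambda\in[\lambda_0/2,\lambda_0)$ larger than this number. Then $\gamma_{12}$ strictly decreases from $0$, so the edge $1\to2$ is never predicted. ∎
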